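\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Dedecker--Rio condition with pointwise products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the central limit theorem and the invariance principle for adapted, stationary, ergodic and square integrable sequences in $L^p(\mu)$, $2\le p<\infty$, when the pointwise product $X_0\,\E(S_n|\F_0)$ converges in $\LL^1(L^{p/2}(\mu))$. This is strictly weaker than the known condition, in which the factor $X_0$ is replaced by its norm. The result extends to separable 2-convex function spaces with the UMD property, but it fails in a 2-smooth space with an unconditional basis. In $\R^d$ it is enough that the scalar product converges; in $\ell^2$ it is not. The proof rests on an extension of Burkholder's square function inequality to arbitrary adapted sequences, for which we find the best constant. We give applications to empirical processes and to unbounded observables of intermittent maps.
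\end{abstract}

\section*{Introduction}

Consider a stationary and ergodic sequence $(X_k)_{k\in\mathbb Z}$ of centered, square integrable random variables, adapted to a stationary filtration $(\F_k)$. Write $S_n=X_1+\dots+X_n$ and $\E_k=\E(\cdot|\F_k)$. For real variables, Dedecker and Rio \cite{DR00} obtained the central limit theorem (CLT) and the invariance principle when
\begin{equation}\tag{DR}\label{DR}
X_0\,\E_0(S_n)\quad\text{converges in }\LL^1 .
\end{equation}
Their criterion was carried over to Hilbert spaces by Dedecker and Merlev\`ede \cite{DM03}. Bigot \cite{Big23} then proved the CLT in every 2-smooth Banach space $\B$ with a Schauder basis. Since two vectors cannot be multiplied, the hypothesis becomes
\begin{equation}\tag{N}\label{N}
\|X_0\|_\B\,\E_0(S_n)\quad\text{converges in }\LL^1(\B).
\end{equation}

The spaces used in the applications of \cite{Big23} are the spaces $L^p(\mu)$, $p\ge2$, and there two vectors \emph{can} be multiplied. Condition \eqref{DR} makes sense as it stands, the product being an element of $L^{p/2}(\mu)$. It pairs each coordinate only with the prediction of its own future, whereas \eqref{N} pairs it with the predictions of all coordinates. Is this weaker condition enough for the CLT? In a Euclidean space one may weaken it further: is it enough that the single real sequence $\langle X_0,\E_0(S_n)\rangle$ converges in $\LL^1$?

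We show that both answers are positive, and that neither extends to the generality in which \eqref{N} works. The pointwise condition gives the invariance principle in every separable 2-convex function space with the UMD property. It does not give the CLT in all 2-smooth spaces with an unconditional basis. The scalar product condition is sufficient in a Hilbert space if and only if the dimension is finite.

For $p\le2$, Fubini's theorem allows one to argue coordinate by coordinate, and this has been used for projective criteria in \cite{DM03,Cun17}. For $p>2$ that argument needs moments of order $p$. The known Banach space versions of the criteria of Hannan \cite{DMP13} and Maxwell--Woodroofe \cite{Cun17} do not cover our condition (Example \ref{strict}). Tightness in \cite{Big23} comes from an inequality of \cite{DM15}, which extends those of Rio \cite{Rio17} and Dedecker and Doukhan \cite{DD03}, and which involves products of norms. We replace it by the following bound, valid for $1<q<\infty$ and every real adapted sequence in $\LL^q$:
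\[
\|S_n\|_q\le (q^*-1)\,\Big\|\Big(\max_{1\le j\le n}\sum_{k=j}^n\big[X_k^2+2X_k\E_k(S_n-S_k)\big]\Big)^{1/2}\Big\|_q ,
\qquad q^*=\max\Big(q,\frac q{q-1}\Big).
\]
For martingale differences this is Burkholder's square function inequality \cite{Bur88}, with the same constant. For adapted sequences the constant is the best possible for every $q$. We obtain the bound by writing $(\E_kS_n)_k$ as a transform of a planar martingale whose final modulus is the square root on the right-hand side.

Section 1 contains the CLT and the two negative results. Section 2 treats empirical processes. There we weaken the dependence condition of \cite{Big23} and, for intermittent maps of parameter $\gamma<1/2$, find the exact range of $\alpha$ for which the observable $(1-x)^{-\alpha}$ satisfies the empirical CLT in $L^p$. The inequality and the main proofs are in Section 3.

\section{A CLT in some Banach function spaces}

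Stationary sequences are written $X_k=X_0\circ\theta^k$, where $\theta$ is a bimeasurable measure preserving bijection of $(\Omega,\F,\PP)$, $X_0$ is $\F_0$-measurable and $\F_k=\theta^{-k}\F_0$ is non-decreasing. Ergodicity refers to $\theta$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Hilbert norms and scalar products, and $C$ for constants that may change from line to line.

\begin{df}
A Banach function space over a $\sigma$-finite measure space $(\mathcal X,\Sigma,\mu)$ is a Banach space $\B$ of classes of real measurable functions which contains a strictly positive function, and such that $|f|\le|h|$ and $h\in\B$ imply $f\in\B$ and $\|f\|_\B\le\|h\|_\B$. It is 2-convex if
\[
\|(f^2+h^2)^{1/2}\|_\B^2\le\|f\|_\B^2+\|h\|_\B^2\qquad(f,h\in\B).
\]
In that case $\B_2=\{f:|f|^{1/2}\in\B\}$ is a Banach function space for the norm $\|f\|_{\B_2}=\||f|^{1/2}\|_\B^2$.
\end{df}

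We denote by $\B(\R^d)$ the space of measurable $f:\mathcal X\to\R^d$ with $|f|\in\B$, and we write $\|f\|_\B$ for the norm of $|f|$. Products and scalar products of functions are taken pointwise on $\mathcal X$. If $\B$ is 2-convex, the inequality $2|\langle f,h\rangle|\le s|f|^2+s^{-1}|h|^2$, $s>0$, gives
\begin{equation}\label{CS}
\|\langle f,h\rangle\|_{\B_2}\le\|f\|_\B\|h\|_\B .
\end{equation}

\begin{df}
A Banach space $\B$ is UMD if for some (equivalently, every) $q\in]1,\infty[$ there is $C$ such that $\|\sum_k s_k\delta_k\|_{\LL^q(\B)}\le C\|\sum_k\delta_k\|_{\LL^q(\B)}$ for all finite sequences of $\B$-valued martingale differences $\delta_k$ and all deterministic signs $s_k$.
\end{df}

\begin{exm}
For $2\le p<\infty$, the space $\B=L^p(\mu)$ is 2-convex and UMD, and $\B_2=L^{p/2}(\mu)$. The mixed norm spaces $L^p(L^r)$ with $2\le p,r<\infty$ are also 2-convex and UMD.
\end{exm}

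Let $W_n$ be the polygonal line on $[0,1]$ with $W_n(k/n)=S_k/\sqrt n$. Our main result is the following.

\begin{thm}\label{main}
Let $\B$ be a separable 2-convex UMD Banach function space and let $d\ge1$. Let $(X_k)$ be an adapted, stationary and ergodic sequence of centered $\B(\R^d)$-valued random variables with $\E\|X_0\|_\B^2<\infty$. Assume that
\begin{equation}\tag{P}\label{P}
\langle X_0,\E_0(S_n)\rangle\quad\text{converges in }\LL^1(\B_2).
\end{equation}
Then $(n^{-1}\max_{k\le n}\|S_k\|_\B^2)_n$ is uniformly integrable, and $W_n$ converges in distribution in $C([0,1],\B(\R^d))$ to a Brownian motion. In particular $S_n/\sqrt n$ converges in distribution to a centered Gaussian variable $G$ with covariance $K_G(x^*,y^*)=\lim_n n^{-1}\E[x^*(S_n)y^*(S_n)]$.
\end{thm}

For $d=1$, \eqref{P} is \eqref{DR} read pointwise. When $\mathcal X$ is a single point we get a multivariate CLT in which nothing is assumed about the individual linear forms.

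\begin{cor}\label{euclid}
Let $(X_k)$ be an adapted, stationary, ergodic, centered and square integrable sequence in $\R^d$. If the real variables $\langle X_0,\E_0(S_n)\rangle$ converge in $\LL^1$, then $(X_k)$ satisfies the CLT and the invariance principle.
\end{cor}

By \eqref{CS}, condition \eqref{N} implies \eqref{P}. The converse is false: under \eqref{P}, the norm of $\E_0(S_n)$ can be almost as large as $\sqrt n$.

\begin{exm}\label{strict}
Let $\B=\ell^p$, $2\le p<\infty$. Take independent symmetric variables $\eps_k$ and $\xi^i_k$ ($i\ge1$, $k\in\mathbb Z$), where $|\eps_k|=1$, and $|\xi_k^i|$ equals $2^{i/2}/i$ with probability $2^{-i}$ and $0$ otherwise. Let $X_k$ have the coordinates $\eps_k$ and $(\xi^i_k,\xi^i_{k-2^i})_{i\ge1}$, and use the natural filtration. Then $\|X_0\|_\B\ge1$, $\E\|X_0\|_\B^2\le1+2\sum_i i^{-2}$, and
\[
\sum_{k\ge1}\E\|X_0\E_0X_k\|_{\B_2}\le\sum_{i\ge1}\sum_{k=1}^{2^i}\E|\xi^i_{-2^i}\xi^i_{k-2^i}|=\sum_{i\ge1}i^{-2}.
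\]
So \eqref{P} holds. For $n\ge2^i$, one coordinate of $\E_0S_n$ is a sum of $2^i$ independent copies of $\xi^i_0$, and with probability at least $1/e$ exactly one of them is nonzero. Hence $\E\|\E_0S_n\|_\B\ge c\sqrt n/\log n$ for $n\ge2$, and \eqref{N} fails. The Maxwell--Woodroofe series $\sum_n n^{-3/2}\|\E_0S_n\|_{\LL^2(\B)}$ diverges as well. So does Hannan's series $\sum_k\|(\E_0-\E_{-1})X_k\|_{\LL^2(\B)}$, whose term of index $2^i$ is $1/i$.
\end{exm}

\noindent\textit{Comment on the assumptions.} Neither the UMD property nor the finiteness of $d$ can be dropped from Theorem \ref{main}.

\begin{prp}\label{counter}
In each of the following cases there is an adapted, stationary, ergodic, centered and square integrable sequence with the stated properties.
\begin{enumerate}[label=(\roman*)]
\item The sequence takes values in a 2-convex sequence space $\B$ which is 2-smooth in the sense of Pisier and whose unit vectors form a 1-unconditional basis. The coordinatewise product $X_0\E_0(S_n)$ tends to $0$ in $\LL^1(\B_2)$, but $(\|S_n\|_\B/\sqrt n)_n$ is not bounded in probability.
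\item The sequence takes values in $\ell^2$ and $\sum_{k\ge1}\E|\langle X_0,\E_0X_k\rangle_{\ell^2}|<\infty$, but no subsequence of $(S_n/\sqrt n)_n$ converges in distribution.
\end{enumerate}
\end{prp}

We do not claim that the conclusion of Theorem \ref{main} fails in every space that is not UMD.

\section{Applications to empirical processes over Sobolev balls}

Let $(Y_k)$ be an adapted, stationary and ergodic real sequence, with distribution function $F$ and empirical distribution function $F_n$. Let $\mu$ be a $\sigma$-finite Borel measure on $\R$. By \cite[Lemma 1]{DM07}, the CLT for $\sqrt n(F_n-F)$ in $L^p(\mu)$ amounts to the uniform CLT over the $\mu$-primitives of the unit ball of $L^{p/(p-1)}(\mu)$. As in \cite{DM07,Big23}, put
\[
b_k=\sup_{t\in\R}|\PP(Y_k\le t|\F_0)-F(t)|,\qquad \tilde\beta(k)=\E b_k,\qquad Y_{p,\mu}=|F_\mu(Y_0)|^{1/p},
\]
where $F_\mu(x)=\mu(]0,x])$ for $x\ge0$ and $F_\mu(x)=-\mu([x,0[)$ for $x<0$.

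\begin{cor}\label{emp}
Let $2\le p<\infty$ and assume that
\begin{equation}\label{empH}
\E\Big[(1+Y_{p,\mu}^2)\Big(1+\sum_{k\ge1}b_k\Big)\Big]<\infty .
\end{equation}
Then the conclusions of Theorem \ref{main} hold in $L^p(\mu)$ for $X_k=\one_{Y_k\le\cdot}-F$. In particular, $\sqrt n(F_n-F)$ converges in distribution in $L^p(\mu)$ to a Gaussian variable.
\end{cor}

\begin{proof}
We have $X_0=Z-\E Z$ with $Z(t)=\one_{Y_0\le t}-\one_{0\le t}$. The function $|Z|$ is the indicator of a set of measure at most $|F_\mu(Y_0)|+\mu(\{0\})$. Thus $\|X_0\|_{L^{p/2}(\mu)}\le C(1+Y_{p,\mu}^2)$. Pointwise, $X_0^2\le|X_0|$ and $|X_0\E_0X_k|\le b_k|X_0|$. So \eqref{empH} gives both $\E\|X_0\|^2_{L^p(\mu)}<\infty$ and \eqref{P}.
\end{proof}

\begin{rem}
The condition of \cite{Big23} is $\sum_{k\ge0}\int_0^{\tilde\beta(k)}Q^2(u)\,du<\infty$, where $Q$ is the upper tail quantile function of $Y_{p,\mu}$. Since $0\le b_k\le1$, we have $\E(b_kY_{p,\mu}^2)\le\int_0^{\tilde\beta(k)}Q^2(u)\,du$. That condition therefore implies \eqref{empH}, apart from the degenerate cases where $Y_0$ is constant or $Y_{p,\mu}=0$. It corresponds to the worst case, in which the memory is longest where $Y_{p,\mu}$ is largest.
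\end{rem}

\noindent\textit{Application to intermittent maps.}
Let $0<\gamma<1/2$, and let $T$ be the map of \cite{LSV99}, given by $T(x)=x(1+2^\gamma x^\gamma)$ on $[0,1/2[$ and $T(x)=2x-1$ on $[1/2,1]$. Its absolutely continuous invariant probability $\nu$ is ergodic, and its density $h$ satisfies $0<c_1\le x^\gamma h(x)\le c_2$. Given an observable $\varphi$, define on $([0,1],\nu)$
\[
G_n(t)=\frac1{\sqrt n}\sum_{k=1}^n\big(\one_{\varphi\circ T^k\le t}-\nu(\varphi\le t)\big),\qquad t\in\R .
\]
For $\varphi(x)=(1-x)^{-\alpha}$, the CLT in $L^p(\R,dt)$ is obtained in \cite{Big23} when $\alpha<\frac p2\,\frac{1-2\gamma}{1-\gamma}$. The true threshold does not depend on $\gamma$.

\begin{cor}\label{lsv}
Let $0<\gamma<1/2$ and $2\le p<\infty$. If $\varphi:[0,1[\to\R$ is non-decreasing and $\int_0^1|\varphi(x)|^{2/p}dx<\infty$, then $G_n$ converges in distribution in $L^p(\R,dt)$ to a Gaussian variable. For $\varphi(x)=(1-x)^{-\alpha}$ with $\alpha>0$, the sequence $G_n$ converges in distribution in $L^p(\R,dt)$ if and only if $\alpha<p/2$.
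\end{cor}

\section{Proofs}

\subsection{A general inequality}

Stationarity is not assumed in this subsection or the next one. Let $X_1,\dots,X_n$ be integrable and adapted to $(\F_k)$, with values in a separable Hilbert space $\HH\neq\{0\}$. Put
\begin{equation}\label{defR}
g_k=\E_k(S_n-S_k),\qquad a_k=|X_k|^2+2\langle X_k,g_k\rangle,\qquad R_n=\max_{1\le j\le n}\sum_{k=j}^na_k .
\end{equation}
Note that $R_n\ge a_n=|X_n|^2\ge0$. For variables with values in $\B(\R^d)$, these formulas are read pointwise on $\mathcal X$.

\begin{thm}\label{ineq}
Let $1<q<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Every adapted sequence in $\LL^q(\HH)$ satisfies
\[
\|S_n\|_q\le(q^*-1)\|R_n^{1/2}\|_q\qquad\text{and}\qquad\Big\|\max_{k\le n}|S_k|\Big\|_q\le\frac{q\,q^*}{q-1}\|R_n^{1/2}\|_q .
\]
The constant $q^*-1$ is the best possible, already for $\HH=\R$.
\item Let $\B$ be a separable Banach function space and $d\ge1$. Then $\B$ is UMD if and only if there is $C$ such that every finite adapted sequence in $\LL^q(\B(\R^d))$ satisfies
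\[
\E\max_{k\le n}\|S_k\|_\B^q\le C\,\E\|R_n^{1/2}\|_\B^q .
\]
\end{enumerate}
\end{thm}

\begin{rem}
The inequalities of \cite[Proposition 4]{DD03} and \cite[Theorem 2.1]{DM15} hold for $q\ge2$. They bound $\|S_n\|_q^2$ by a multiple of $\sum_k\max_{k\le l\le n}\|\,|X_k|\,|\E_k(S_l-S_{k-1})|\,\|_{q/2}$. In Hilbert spaces they follow from Theorem \ref{ineq} up to the value of the constant. Their constants grow more slowly with $q$, so they remain preferable for exponential bounds.
\end{rem}

We shall use three classical results. The first term of a martingale is counted among its differences.
\begin{enumerate}[label=(F\arabic*)]
\item (Burkholder \cite{Bur84,Bur88}.) If two Hilbert-valued martingales for the same filtration have differences satisfying $|\delta'_k|\le|\delta_k|$, then $\|\sum\delta'_k\|_q\le(q^*-1)\|\sum\delta_k\|_q$ for $1<q<\infty$. The constant is the best possible even for real martingales with $\delta'_k=s_k\delta_k$ and deterministic signs $s_k$.
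\item (See \cite{RdF86}.) If $\B$ is a UMD Banach function space and $1<q<\infty$, then $\|\sum\delta_k\|_{\LL^q(\B)}$ and $\|(\sum|\delta_k|^2)^{1/2}\|_{\LL^q(\B)}$ are equivalent, uniformly over finite sequences of $\B$-valued martingale differences. Applied to each coordinate, this extends to $\B(\R^d)$.
\item (See \cite[Chapter 1]{LT79}.) A UMD Banach function space is superreflexive. Hence its norm is order continuous, that is, $\|f_n\|_\B\to0$ when $f_n\downarrow0$. It is also $r$-concave for some $r\in[2,\infty[$, so that $(\E\|Z\|_\B^r)^{1/r}\le C\|(\E|Z|^r)^{1/r}\|_\B$ for $\B$-valued variables $Z$.
\end{enumerate}

\subsection{Proof of Theorem \ref{ineq}}

\textit{Step 1: a martingale with final modulus $R_n^{1/2}$.}
We rotate the increments of a martingale predictably so as to prescribe its modulus. A device of this kind is used by Kallenberg and Sztencel \cite{KS91} to reduce dimension.

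Set $R_0=0$ and $R_k=(R_{k-1}+a_k)^+$. For $k=n$ this agrees with \eqref{defR}. Let $M_k=\E_kS_n=S_k+g_k$ for $1\le k\le n$. With the conventions $M_0=g_0=0$, the differences $\delta_k=M_k-M_{k-1}$ satisfy
\begin{equation}\label{key}
g_{k-1}+\delta_k=X_k+g_k,\qquad |X_k+g_k|^2=|g_k|^2+a_k .
\end{equation}
Enlarge the probability space by fair signs $\eps_1,\dots,\eps_n$, independent of each other and of $\F$. Put
\[
\G_{k-1/2}=\F_k\vee\sigma(\eps_1,\dots,\eps_{k-1}),\qquad\G_k=\F_k\vee\sigma(\eps_1,\dots,\eps_k).
\]
Starting from $H_0=0$, we construct variables $H_{1/2},H_1,\dots,H_n$ in $\HH\oplus\R$ such that
\begin{equation}\label{mod}
|H_k|^2=|g_k|^2+R_k\qquad(k=0,1,\dots,n).
\end{equation}
Suppose that $H_{k-1}$ has been constructed. It has the same norm as $v=(g_{k-1},R_{k-1}^{1/2})$. Let $O_k$ be the orthogonal reflection that exchanges $v$ and $H_{k-1}$, or the identity if they are equal, and define
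\[
H_{k-1/2}=H_{k-1}+O_k(\delta_k,0)=O_k\big(g_{k-1}+\delta_k,R_{k-1}^{1/2}\big).
\]
By \eqref{key}, $|H_{k-1/2}|^2=|g_k|^2+R_{k-1}+a_k$. In a fixed plane of $\HH\oplus\R$, choose a unit vector $e_k$ orthogonal to $H_{k-1/2}$, as a Borel function of $H_{k-1/2}$. Then
\[
H_k=H_{k-1/2}+\eps_k\big((R_{k-1}+a_k)^-\big)^{1/2}e_k
\]
satisfies \eqref{mod}.

The two increments have norms at most $|\delta_k|$ and $|g_k|$, so they are integrable. The vector multiplying $\eps_k$ is $\G_{k-1/2}$-measurable. The map $O_1$ is the identity. For $k\ge2$, $O_k$ is $\G_{k-1}$-measurable and $\E(\delta_k|\G_{k-1})=0$. Therefore $(H_s)_{s=1/2,1,\dots,n}$ is a $(\G_s)$-martingale. Since $g_n=0$, we have $|H_n|=R_n^{1/2}$.

\medskip
\textit{Step 2: the upper bounds.}
Let $\pi$ be the projection of $\HH\oplus\R$ onto $\HH$. For an integrable variable $Z$ in $\HH\oplus\R$, put $Z_0=0$ and $Z_s=\E(Z|\G_s)$ for $s\ge1/2$, and define
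\[
\mathcal T_kZ=\sum_{j=1}^k\pi O_j^{-1}(Z_{j-1/2}-Z_{j-1}),\qquad\Lambda_kZ=|\mathcal T_kZ|+|Z_k| .
\]
The maps $\Lambda_k$ are sublinear. We have $\mathcal T_kH_n=M_k$, and $|g_k|\le|H_k|$ by \eqref{mod}. Hence
\begin{equation}\label{dom}
S_n=\mathcal T_nH_n,\qquad|S_k|\le\Lambda_kH_n,\qquad|H_n|=R_n^{1/2}.
\end{equation}
The sums $\mathcal T_kZ$ are the values of a $(\G_s)$-martingale whose differences are dominated in norm by those of $(Z_s)$. By (F1) and Doob's inequality,
\begin{equation}\label{scal}
\|\mathcal T_nZ\|_q\le(q^*-1)\|Z\|_q,\qquad\Big\|\max_{k\le n}\Lambda_kZ\Big\|_q\le\frac{q\,q^*}{q-1}\|Z\|_q .
\end{equation}
Together with \eqref{dom}, this proves the inequalities in (i).

Now let $\B$ be a UMD function space. Divide all functions by a strictly positive element of $\B$, and change the density of $\mu$ by a strictly positive element of the K\"othe dual. We may thus assume that $\mu$ is a probability and that $L^\infty(\mu)\subset\B\subset L^1(\mu)$ continuously. Apply Step 1 with $\HH=\R^d$ on the space $(\Omega\times\mathcal X,\PP\otimes\mu)$, with the filtration $\F_k\otimes\Sigma$. Conditional expectations on this space coincide with those of $\B(\R^d)$-valued variables. Then \eqref{dom} holds pointwise. The bounds \eqref{scal} hold on the product space, and also on $\Omega$ for almost every fixed $t\in\mathcal X$. The differences are dominated pointwise on $\mathcal X$, so (F2) and Doob's inequality give
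\begin{equation}\label{latt}
\E\max_{k\le n}\|\Lambda_kZ\|_\B^q\le C\,\E\|Z\|_\B^q,\qquad Z\in\LL^q(\B(\R^{d+1})),
\end{equation}
where $C$ depends only on $\B$, $q$ and $d$. The choice $Z=H_n$ gives the inequality in (ii).

\medskip
\textit{Step 3: optimality.}
Let $f_k=\delta_1+\dots+\delta_k$ be any martingale, let $s_1,\dots,s_n$ be signs, and put $s_{n+1}=0$. Take $X_k=(s_k-s_{k+1})f_k$. Then $g_k=s_{k+1}f_k$ and $X_k+g_k=s_kf_k$. So $a_k=0$ for $k<n$, and $R_n=|f_n|^2$. Summation by parts gives $S_n=\sum_ks_k\delta_k$. By (F1), the constant $q^*-1$ cannot be lowered. For $\B$-valued martingales, the same example shows that the inequality in (ii) implies the UMD property. \qed

\subsection{Proof of Theorem \ref{main}}

Divide all functions by a strictly positive element of $\B$ of norm one, and change the density of $\mu$ by a strictly positive element of the K\"othe dual of $\B_2$. This preserves \eqref{P}. So we may assume that $\mu$ is a probability, that $\|1\|_\B=1$, and that $\B\subset L^2(\mu)$ continuously. For $\B=L^p(\mu)$, this is the usual reduction to a probability measure. Write $\bar\PP=\PP\otimes\mu$, and let $\tau_L(x)=x\min(1,L/|x|)$ be the radial truncation, acting pointwise on functions.

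\medskip
\textit{Step 1: uniform integrability.} We show that
\begin{gather}
\lim_{L\to\infty}\sup_n\E\max_{k\le n}\big\|(|S_k|/\sqrt n-L)^+\big\|_\B^2=0,\label{UI1}\\
\big(n^{-1}\max\nolimits_{k\le n}|S_k|^2\big)_n\ \text{is uniformly integrable under }\bar\PP.\label{UI2}
\end{gather}
Let $\eta_m=|X_0|^2+2\langle X_0,\E_0S_m\rangle$ for $m\ge0$, with $S_0=0$. By \eqref{P}, the set $\{\eta_m\}$ is relatively compact in $\LL^1(\B_2)$. The maps $\eta\mapsto(|\eta|-A^2)^+$ are 1-Lipschitz on this space. By order continuity, they tend to $0$ at each $\eta$ as $A\to\infty$. Therefore
\[
\rho(A):=\sup_m\E\|(|\eta_m|-A^2)^+\|_{\B_2}\longrightarrow0 .
\]
Fix $n$ and use the construction of the previous subsection. Write $H_n/\sqrt n=Z'+Z''$ with $Z'=\tau_A(H_n/\sqrt n)$. Then $|Z'|\le A$ and
\[
|Z''|^2\le(R_n/n-A^2)^+\le\frac1n\sum_{k=1}^n(|a_k|-A^2)^+ .
\]
Since $a_k=\eta_{n-k}\circ\theta^k$, the triangle inequality in $\B_2$ gives $\E\|Z''\|_\B^2\le\rho(A)$.

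Put $V=\max_k\Lambda_kZ'$ and let $r$ be as in (F3). By \eqref{scal}, $\E V(t)^{2r}\le(CA)^{2r}$ for almost every $t$. As $(V-L)^+\le V^2/L$, (F3) gives $\|(V-L)^+\|_{\LL^2(\B)}\le CA^2/L$. By \eqref{dom},
\[
(|S_k|/\sqrt n-L)^+\le(V-L)^++\Lambda_kZ'' .
\]
Apply \eqref{latt} to $Z''$ with $q=2$. The expectation in \eqref{UI1} is then at most $C(A^4/L^2+\rho(A))$. Using \eqref{scal} on the product space instead, we get the same bound for the squared $\LL^2(\bar\PP)$-norm of $(\max_k|S_k|/\sqrt n-L)^+$. Letting $L\to\infty$ and then $A\to\infty$ proves \eqref{UI1} and \eqref{UI2}.

\medskip
\textit{Step 2: a martingale decomposition.}
We look for a decomposition in the manner of Gordin \cite{Gor69}, starting from the averages used by Wu and Woodroofe \cite{WW04}. In this step we work on the product space, and $Uf(\omega,t)=f(\theta\omega,t)$. Put $u_n=n^{-1}\sum_{j=0}^{n-1}\E_0S_j$ and
\begin{equation}\label{Dn}
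D^{(n)}=\frac1n\sum_{j=1}^n(\E_1-\E_0)S_j=X_1+Uu_n-u_n-\frac1n\E_0S_n .
\end{equation}
The variables $(\E_k-\E_{k-1})S_n=U^{k-1}(\E_1-\E_0)S_{n-k+1}$, $1\le k\le n$, are orthogonal. With \eqref{UI2}, this gives
\[
\|D^{(n)}\|_2^2\le\frac1n\sum_{j=1}^n\|(\E_1-\E_0)S_j\|_2^2\le\frac1n\|S_n\|_2^2\le C .
\]
By weak compactness and Mazur's lemma, suitable convex combinations of $(D^{(m)})_{m\ge n}$ converge in $\LL^2(\bar\PP)$. Their limit $D_1$ is $\F_1\otimes\Sigma$-measurable, and $\E_0D_1=0$. Let $\tilde u_n$ be the same combinations of $(u_m)_{m\ge n}$.

The last term of \eqref{Dn} tends to $0$ in $\LL^2(\bar\PP)$. Hence $U\tilde u_n-\tilde u_n\to D_1-X_1$ in $\LL^2(\bar\PP)$. By \eqref{P}, $\langle X_0,\tilde u_n\rangle$ converges in $\LL^1(\bar\PP)$. After passing to a subsequence, both convergences hold almost everywhere. Consequently, almost everywhere and for all $k\le0$,
\begin{equation}\label{conv}
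\langle X_k,\tilde u_n\rangle=U^k\langle X_0,\tilde u_n\rangle+\langle X_k,\tilde u_n-U^k\tilde u_n\rangle\quad\text{converges as }n\to\infty .
\end{equation}

Let $\mathcal V_k$ be the random subspace of $\R^d$ spanned by the vectors $X_j(\omega,t)$, $j\le k$. These subspaces increase with $k$, and their dimensions all have the same law. So they coincide almost everywhere. The orthogonal projection onto $\mathcal V_0$ is $\F_0\otimes\Sigma$-measurable and fixes every $X_j$. It therefore fixes every $\E_0S_j$, and $\tilde u_n\in\mathcal V_0$. Since $\mathcal V_0$ is finite-dimensional, \eqref{conv} shows that $\tilde u_n$ converges almost everywhere to a finite limit $u$. Thus $X_1=D_1+u-Uu$. With $D_k=U^{k-1}D_1$, we get
\[
\Delta_k:=S_k-(D_1+\dots+D_k)=u-U^ku .
\]

\textit{Step 3: convergence in $L^2(\mu)$.}
The $D_k$ are stationary, ergodic and square integrable martingale differences in the separable Hilbert space $L^2(\mu;\R^d)$. They satisfy \eqref{P} trivially in that space, so \eqref{UI2} holds for their partial sums too. Hence, with $\Delta_n^*=\max_{k\le n}|\Delta_k|$, the family $((\Delta_n^*)^2/n)_n$ is uniformly integrable under $\bar\PP$.

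Let $\eps>0$, $n\ge J\ge1$ and $m=\lceil n/J\rceil$, so that $n\ge Jm/2$. By stationarity,
\[
\bar\PP(\Delta_n^*>2\eps\sqrt n)\le J\,\bar\PP(|u|>\eps\sqrt n/2)+J\,\bar\PP\big((\Delta_m^*)^2/m>\eps^2J/2\big).
\]
For fixed $J$, the first term tends to $0$ as $n\to\infty$. By uniform integrability, the second tends to $0$ as $J\to\infty$, uniformly in $m$. So $\Delta_n^*/\sqrt n\to0$ in probability, and hence in $\LL^2(\bar\PP)$. In particular $\E\max_{k\le n}\|\Delta_k\|_{L^2(\mu)}^2=o(n)$.

Stationary, ergodic and square integrable martingale differences in a separable Hilbert space satisfy the invariance principle (see \cite{DM03,DMP13}). It follows that $W_n$ converges in distribution to a Brownian motion in $C([0,1],L^2(\mu;\R^d))$.

\medskip
\textit{Step 4: convergence in $\B$.}
For every $\eps>0$ we have $|\tau_Lf-\tau_Lf'|\le\eps+2L\one_{|f-f'|>\eps}$. By order continuity, $\|\one_I\|_\B\to0$ as $\mu(I)\to0$. So $\tau_L$ is uniformly continuous from $L^2(\mu;\R^d)$ to $\B(\R^d)$. By Step 3, $(\tau_LW_n)_n$ is then tight in $C([0,1],\B(\R^d))$ for each $L$. By convexity,
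\[
\sup_{s\in[0,1]}\|W_n(s)-\tau_LW_n(s)\|_\B=\max_{k\le n}\big\|(|S_k|/\sqrt n-L)^+\big\|_\B .
\]
Thus \eqref{UI1} shows that $(W_n)$ is tight in $C([0,1],\B(\R^d))$. It also shows that $(n^{-1}\max_k\|S_k\|_\B^2)_n$ is uniformly integrable.

Since $\B$ is reflexive and embeds injectively in $L^2(\mu)$, the linear forms given by elements of $L^2(\mu;\R^d)$ are dense in the dual of $\B(\R^d)$. Step 3 therefore identifies all limit points of $(W_n)$ as the same Brownian motion. The formula for the covariance follows from uniform integrability. \qed

\subsection{Proof of Proposition \ref{counter}}

\textit{Proof of (i). Step 1: the space.}
This step is an explicit case of a construction of Qiu \cite[Section 3]{Qiu12}. Let $E_0=\R$, and let $E_{N+1}=E_N^4$ with the norm
\[
\|(x_1,x_2,x_3,x_4)\|^6=(\|x_1\|^3+\|x_2\|^3)^2+(\|x_3\|^3+\|x_4\|^3)^2 .
\]
Let $\B$ be the $\ell^6$-sum of the spaces $E_N$, $N\ge1$. Its unit vectors form a normalized 1-unconditional basis. It is 2-convex and 6-concave, hence 2-smooth by \cite[Theorem 1.f.1]{LT79}.

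Put $c=(5248/4954)^{1/6}>1$. We claim that for each $N$ there are an enumeration $(e_i)_{i\le4^N}$ of the basis of $E_N$, a filtration $(\mathcal A_i)_{i\le 4^N}$ on a finite probability space, and variables $\zeta_i\ge0$ with the following property. If $z_i=\E(\zeta_i|\mathcal A_i)$, $\zeta=\sum\zeta_ie_i$ and $z=\sum z_ie_i$, then almost surely
\begin{equation}\label{qiu}
\|\zeta\|=1,\qquad\|z\|=c^N .
\end{equation}
For $N=0$, take $\zeta=1$. To pass from $N$ to $N+1$, take four independent copies $\zeta^1,\dots,\zeta^4$ with their filtrations. Let an independent fair coin decide whether $(w_1,\dots,w_4)$ equals $(3,0,1,4)$ or $(1,4,3,0)$, and put $\zeta=4954^{-1/6}(w_j\zeta^j)_{j\le4}$. Enumerate the copies in the order $1,3,2,4$. Run through their filtrations in turn, and reveal the coin just before copy $2$. Then $z=4954^{-1/6}(2z^1,w_2z^2,2z^3,w_4z^4)$. Since $27^2+65^2=4954$ and $8^2+72^2=5248$, \eqref{qiu} follows.

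\medskip
\textit{Step 2: a random word.}
Fix $N\ge1$ and put $\eps=4^{-N}$. Let $(\nu_i)_{i\le4^N}$ be geometric variables on $\{0,1,\dots\}$ with mean $1/\eps$, independent of each other and of the space of Step 1. Form a word $\xi_1,\dots,\xi_\ell$ as follows. For $i=1,\dots,4^N$ in turn, stage $i$ consists of $\nu_i$ letters equal to $-\eps z_ie_i$. After these comes one last letter, equal to $\zeta$. Put $\xi_k=0$ for $k>\ell$. Define a filtration $(\mathcal H_k)$ by revealing $i,\nu_1,\dots,\nu_{i-1}$ and $\mathcal A_i$ at a letter of stage $i$, and everything at the last letter.

At a letter of stage $i$, the number of further letters of that stage has conditional mean $1/\eps$. So the $i$-th coordinate of $\E(\sum_{j>k}\xi_j|\mathcal H_k)$ is $-z_i+z_i=0$, while all other coordinates of $\xi_k$ vanish. Hence $\xi_k\,\E(\sum_{j>k}\xi_j|\mathcal H_k)=0$ for every $k$. Put
\[
\kappa(m)=\E\sum_{k\ge1}\big\|\xi_k\,\E(\xi_{k+1}+\dots+\xi_{k+m}|\mathcal H_k)\big\|_{\B_2}.
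\]
Then $\kappa(0)=0$. The letters have norm at most $1$ and $\E\ell^2<\infty$. So $\kappa$ is bounded, and $\kappa(m)\to0$ by dominated convergence. Since $0\le z_i\le1$, we also have $\E\sum_k\|\xi_k\|^2\le1+\eps4^N=2$.

The variables $\eps\nu_i$ have mean $1$ and second moment at most $3$. Condition on $z$ and apply a nonnegative norming functional of $z$. This bounds $\|\sum\eps\nu_iz_ie_i\|$ from below by $c^N$ times a convex combination of the $\eps\nu_i$. The Paley--Zygmund inequality gives
\begin{equation}\label{big}
\PP\Big(\Big\|\sum_k\xi_k\Big\|\ge c^N/2-1\Big)\ge1/12 .
\end{equation}

We now modify the word so that $\kappa$ is bounded uniformly in $N$. Choose an integer $L\ge2$ such that $\kappa(m)\le1$ for $m\ge L$, and a positive integer $J\ge\sup\kappa$. Draw $j$ uniformly in $\{1,\dots,J\}$, insert $L^j-1$ zeros after each letter, and multiply the whole word by a fair sign. These two independent choices are revealed with the first letter. Nothing is revealed at the inserted zeros. For the new word, $\kappa$ is replaced by
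\[
\bar\kappa_N(m)=\frac1J\sum_{j=1}^J\kappa(\lfloor m/L^j\rfloor).
\]
At most one index $j$ satisfies $1\le\lfloor m/L^j\rfloor<L$. Hence $\bar\kappa_N\le2$, and $\bar\kappa_N(m)\to0$ as $m\to\infty$.

\medskip
\textit{Step 3: the stationary sequence.}
Choose an even integer $n=n_N$ that exceeds the mean length of the new word. By \eqref{big}, we can take it so large that, with probability at least $1/13$, the word has length at most $n/2$ and its sum has norm at least $c^N/2-1$. Call such a word good.

Concatenate independent cycles. With probability $1-1/n$ a cycle is a single zero. With probability $1/n$ it is a copy of the new word multiplied by $\sqrt n/N$. The mean cycle length lies in $[1,2]$. The information revealed in the current cycle, together with the elapsed time, is an irreducible, aperiodic and positive recurrent Markov chain on a countable set. Take its stationary version, and let $X_k^N\in E_N$ be the current letter.

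A stationary mean equals the expected sum over one cycle divided by the mean cycle length. Later cycles do not contribute to $\E_0S_m^N$, because of their signs. Therefore
\[
\E\|X_0^N\|^2\le2/N^2,\qquad\E\|X_0^N\,\E_0S_m^N\|_{\B_2}\le\bar\kappa_N(m)/N^2 .
\]
Take these chains independent for $N\ge1$, let $(\F_k)$ be their joint filtration, and put $X_k=(X_k^N)_N$. This sequence is symmetric and square integrable in $\B$. It is ergodic, since a product of mixing systems is mixing. By dominated convergence in $N$, $\E\|X_0\E_0S_m\|_{\B_2}\to0$.

Finally, fix $N$ and $n=n_N$. A cycle of the $N$-th chain starts at time $1$ with probability at least $1/2$. Given this, consider the event that exactly one word starts in $[1,n]$, that it starts in $[1,n/2]$, and that it is good. Its conditional probability is at least $\frac n2\cdot\frac1n(1-\frac1n)^{n-1}\cdot\frac1{13}\ge\frac1{26e}$. Thus
\[
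\PP\big(\|S_n\|_\B/\sqrt n\ge(c^N/2-1)/N\big)\ge1/(52e).
\]
Since $c>1$, this proves (i).

\medskip
\noindent\textit{Proof of (ii).}
Write $\ell^2$ as the orthogonal sum of the spaces $\R^{4^j}$, $j\ge1$. Let $(\xi_k^j)_{j\ge1,k\in\mathbb Z}$ be independent, with $\xi_k^j$ uniform on the signed basis vectors of $\R^{4^j}$. Let $\F_k$ be generated by the variables with time index at most $k$. Consider the Haar filters on $\mathbb Z$,
\[
c^j=2^{-j}\big(\one_{[0,2^{j-1}[}-\one_{[2^{j-1},2^j[}\big),\qquad\phi^j=2^{-j}\one_{[0,2^j[},
\]
and put $X_k^j=\sum_ic_i^j\xi_{k-i}^j$ and $X_k=(X_k^j)_j$.

For a filter $f$, let $r_f(k)=\sum_if_if_{i+k}$. The filters $\phi^j$ and $c^j$ are the half sum and the half difference of $\phi^{j-1}$ and one of its translates. So $r_{\phi^j}+r_{c^j}=r_{\phi^{j-1}}$. As $|r_{\phi^j}|\le2^{-j}$, we get
\begin{equation}\label{haar}
\sum_{j\ge1}r_{c^j}(k)=\one_{k=0}.
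\end{equation}
In particular $\E|X_0|^2=1$ and $\E|S_n|^2=n$. For $k\ge1$,
\[
\langle X_0^j,\E_0X_k^j\rangle-r_{c^j}(k)=\sum_{i,i'\ge0,\ i\ne i'}c_i^jc_{i'+k}^j\langle\xi_{-i}^j,\xi_{-i'}^j\rangle .
\]
The right-hand side vanishes for $k\ge2^j$. Its $\LL^1$-norm is at most $4^{-j}$, because $\sum_i|c_i^j|=1$. By \eqref{haar}, $\sum_{k\ge1}\E|\langle X_0,\E_0X_k\rangle|\le\sum_j2^j4^{-j}=1$.

Since $\sum_ic_i^j=0$, each component $S_n^j$ is bounded uniformly in $n$. The only possible limit in distribution of a subsequence of $(S_n/\sqrt n)$ is therefore $0$. Given the directions of the $\xi_k^j$, the sum $S_n$ is a Rademacher series in a Hilbert space with second moment $n$. Hence $\E|S_n|^4\le3n^2$. By the Paley--Zygmund inequality, $\PP(|S_n|^2\ge n/2)\ge1/12$ for all $n$, which excludes the limit $0$. \qed

\subsection{Proof of Corollary \ref{lsv}}

Let $K$ be the Perron--Frobenius operator of $T$ with respect to $\nu$. Let $(Z_k)$ be the stationary ergodic Markov chain with kernel $K$ and marginal $\nu$, with its natural filtration. Under $\nu$, the vector $(T,\dots,T^n)$ has the law of $(Z_n,\dots,Z_1)$. So we may work with $Y_k=\varphi(Z_k)$.

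Put $a=(1-\gamma)/\gamma>1$ and $f_{k,t}=K^k\one_{[0,t]}-\nu([0,t])$. Since $\varphi$ is monotone, $b_k\le\sup_t|f_{k,t}(Z_0)|$. Write $\mathrm V(f)$ for the variation of $f$. By \cite[Proposition 6.2]{DDT15} and \cite[Proposition 1.15]{DGM10},
\begin{equation}\label{known}
\int\sup_t|f_{k,t}|\,d\nu\le Ck^{-a},\qquad\sup_{k,t}\mathrm V(f_{k,t})\le C .
\end{equation}
We first deduce that
\begin{equation}\label{local}
b_k\le Ck^{-a}\quad\text{almost surely on }\{Z_0\ge1/2\}.
\end{equation}

We have $K^mf(x)=\sum_vw_v(x)f(v(x))$, where $v$ runs over the $2^m$ inverse branches of $T^m$ and $w_v=(h\circ v)\,v'/h$. Put $I_v=v([0,1])$. The two inverse branches $v_0,v_1$ of $T$ are increasing and concave, and so is every $v$. Thus $v^{-\gamma}v'$ is non-increasing, and
\[
x\,v(x)^{-\gamma}v'(x)\le\int_{I_v}y^{-\gamma}dy\le\nu(I_v)/c_1 .
\]
Hence $w_v\le C\nu(I_v)$ on $[1/2,1]$.

Let $v_0$ be the branch that fixes $0$. By concavity, both $v_0$ and $v_1$ map an interval of length $l$ to one of length at most $v_0(l)$. So $I_v$ has length at most $v_0^m(1)\le Cm^{-1/\gamma}$ (see \cite{LSV99}), and $\nu(I_v)\le Cm^{-a}$. On $I_v$, bound $|f|$ by its $\nu$-average plus the variation of $f$ on $I_v$. This gives
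\[
|K^mf|\le C\big(\nu(|f|)+m^{-a}\mathrm V(f)\big)\quad\text{almost everywhere on }[1/2,1].
\]
For $k\ge2$, take $m=\lfloor k/2\rfloor$ and $f=f_{k-m,t}$ with $t$ rational. Then \eqref{known} and right continuity in $t$ give \eqref{local}.

When $\mu$ is Lebesgue measure, $Y_{p,\mu}^2=|\varphi(Z_0)|^{2/p}$. On $\{Z_0<1/2\}$ this variable is bounded and $\sum_kb_k$ is integrable. On $\{Z_0\ge1/2\}$ it is integrable and $\sum_kb_k$ is bounded. So \eqref{empH} holds, and Corollary \ref{emp} gives the first assertion. This covers $\varphi(x)=(1-x)^{-\alpha}$ with $\alpha<p/2$.

Conversely, let $\varphi(x)=(1-x)^{-\alpha}$ and suppose that $G_n$ converges in distribution in $L^p(\R,dt)$ to some $G$. Since $\sum_k\tilde\beta(k)<\infty$, $\E G_n(t)^2$ converges boundedly to
\[
\sigma^2(t)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\one_{Y_0>t},\one_{Y_k>t}).
\]
Apply Corollary \ref{emp} to Lebesgue measure on $[-L,L]$, for each $L$. The restrictions of $G$ to these intervals are centered Gaussian, and hence so is $G$. Uniform integrability gives $\E\int_IG(t)^2dt=\int_I\sigma^2(t)dt$ for every bounded Borel set $I$. So $\E G(t)^2=\sigma^2(t)$ almost everywhere. Gaussian vectors have moments of all orders, and therefore $\int\sigma(t)^pdt<\infty$.

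For large $t$, the event $\{Y_0>t\}$ is contained in $\{Z_0\ge1/2\}$, and its probability $y$ is of order $t^{-1/\alpha}$. On this event, \eqref{local} gives $\PP(Y_k>t|\F_0)-y\ge-\min(y,Ck^{-a})$. Thus, for $t$ large enough,
\[
\sigma^2(t)\ge y\Big(1-y-2\sum_{k\ge1}\min(y,Ck^{-a})\Big)\ge y/2 .
\]
It follows that $\int_1^\infty t^{-p/(2\alpha)}dt<\infty$, that is, $\alpha<p/2$. \qed

\end{document}
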